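\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\F}{\mathbf F}
\newcommand{\C}{\mathcal C}
\newcommand{\w}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\ww}{\mathbf w}
\newcommand{\uu}{\mathbf u}
\newcommand{\yy}{\mathbf y}

\begin{document}
\title{Counting chains of weighted games and the paths that trace them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mason and Parsley proved that raising the quota while holding generic weights fixed traces a maximal, self-dual chain in the poset of weighted games on $n$ players. At most $3^{n^2}$ chains arise in this way. We let the weights move along with the quota. For $1\le s\le 2^n/n$, we prove that piecewise linear paths with $s$ segments trace
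\[
\left(4^n/(ns^2)\right)^{(1+o(1))(s+1)n}
\]
maximal chains as $n\to\infty$, uniformly in $s$. We also show that the poset has $(\Theta(n))^{2^n}$ maximal chains in all, of which $(\Theta(n))^{2^{n-1}}$ are self-dual. It follows that almost every maximal chain, and almost every self-dual one, requires at least $(1-o(1))2^n/n$ segments.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{weighted game}, each of $n$ players holds a weight, and a coalition wins when its total weight is at least a quota $q$. If the quota rises and the weights are generic, coalitions stop winning one at a time, and we pass through a sequence of increasingly demanding voting rules. Other such sequences appear if the weights may change along the way. In this article we estimate how many of these sequences there are, and how complicated a motion is needed to produce them.

Mason and Parsley~\cite{MP} gave these questions a geometric setting. They divide the region $\C_n$ of quotas and normalized weights into convex polytopes, one for each element of the poset $\w_n$ of weighted games. Their main theorem on chains says that a generic vertical line in $\C_n$, along which only the quota changes, traces a maximal saturated chain of $\w_n$, and that this chain is self-dual. They also observe that vertical lines miss some chains, and they prove that every saturated chain is traced by some piecewise linear path~\cite[Section~4.3]{MP}. They do not estimate how many chains are missed, or how many segments are needed.

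The vertical case has a longer history under other names. The orders that weight vectors induce on coalitions are the representable comparative probability orders, or coherent Boolean term orders~\cite{Mac}. Kraft, Pratt and Seidenberg~\cite{KPS} characterized them, and Fine and Gill~\cite{FG} showed that the logarithm of their number has order $n^2$. Such an order is determined by a region of an arrangement of $(3^n-1)/2$ hyperplanes in $\R^n$, so vertical lines trace at most $3^{n^2}$ chains. Edelman, Gvozdeva and Slinko~\cite{EGS} pointed out that a comparative probability order can fail to be representable even though each of its initial segments is defined by weights.

Our first main result, Theorem~\ref{thm:all}, concerns the number $M_n$ of all maximal chains in $\w_n$. We prove that
\[
\left(\left(\tfrac1e-o(1)\right)n\right)^{2^n}\le M_n\le \bigl((4+o(1))n\bigr)^{2^n}.
\]
The same bounds, with exponent $2^{n-1}$, hold for self-dual chains.

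Our second main result, Theorem~\ref{thm:paths}, covers the whole range between a single line and an arbitrary path. Let $M_n(s)$ count the maximal chains traced by paths with $s$ segments. We prove that, uniformly for $1\le s\le 2^n/n$,
\[
\log M_n(s)=(1+o(1))\,(s+1)\,n\log\frac{4^n}{ns^2},
\]
and that $\log M_n(s)=(1+o(1))2^n\log n$ for all larger $s$. For instance, merely allowing the line to tilt raises the count from at most $3^{n^2}$ to $16^{(1+o(1))n^2}$. Comparing the two theorems, we find in Corollary~\ref{cor:segments} that almost every maximal chain needs at least $(1-o(1))2^n/n$ segments, and that this remains true among self-dual chains. The worst chains need $\Theta(2^n)$ segments.

Related questions have been studied for general point sets and arrangements. Edelman~\cite{Ede} and Stanley~\cite{Sta} found the largest number of orders in which lines through a fixed point can cross a given number of hyperplanes. Our chains are examples of the \emph{pseudo-sweeps} of Padrol and Philippe~\cite{PP}, or equivalently of monotone paths on a zonotope; see also~\cite{EJLM}. In the plane these correspond to cutpaths of line arrangements, for which exponential upper bounds are due to Knuth~\cite{Knu}, Felsner and Valtr~\cite{FV}, and Dallant~\cite{Dal}. Anthony~\cite{Ant} showed that the chamber of a threshold function has at most $2n$ facets on average. This is consistent with the base $\Theta(n)$ above but does not imply it, since chains may favor atypical games. We know of no earlier determination of the order of growth of $\log M_n$, or of the asymptotics of $\log M_n(s)$.

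Our upper bounds combine repeated halving with the classical estimates of Sauer~\cite{Sau} and Warren~\cite{War}. For the lower bounds, we construct a vertical line along which coalitions are tied in groups of a chosen size, and we bend it so as to break the ties in different groups independently. Two ideas are borrowed from the enumeration of threshold functions. One is Odlyzko's argument~\cite{Odl} that the span of random vertices of a cube rarely contains another vertex, which we adapt to residue classes. The other is Zuev's method~\cite{Zue} of bounding the number of regions of an arrangement from below by counting subspaces.

Section~\ref{sec:background} collects definitions and the results that we quote. We count all maximal chains in Section~\ref{sec:all} and turn to paths with a given number of segments in Section~\ref{sec:paths}. Section~\ref{sec:future} lists some questions that remain open.

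\section{Background}\label{sec:background}

Throughout, $N=2^n$ and $d=n+1$. Logarithms are natural unless a base is shown, and asymptotic notation refers to $n\to\infty$.

\subsection{Weighted games}
We follow the conventions of~\cite{MP}. A \emph{coalition} is a subset $A$ of $[n]=\{1,\dots,n\}$. For a vector $\ww\in\R^n$ we write $w_A=\sum_{i\in A}w_i$, and for $z=(q:\ww)\in\R^{n+1}$ we put
\[
f_A(z)=w_A-q.
\]
The coalition $A$ \emph{wins} at $z$ if $f_A(z)\ge0$, and otherwise it \emph{loses}. The \emph{configuration region} is
\[
\C_n=\{(q:\ww) \mid 0<q\le1,\ \ 0\le w_1\le\dots\le w_n,\ \ w_{[n]}=1\}.
\]
A \emph{weighted game} is a division of the coalitions into winning and losing ones that occurs at some point of $\C_n$. These games form the poset $\w_n$, in which a game is higher if its set of losing coalitions is larger. The \emph{rank} of a game is its number of losing coalitions. The \emph{dual} of $v$ is the game in which $A$ wins exactly when its complement $A^c$ loses in $v$.

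\subsection{Chains and paths}
By a \emph{maximal chain} we mean a chain $v_1<\dots<v_{N-1}$ in $\w_n$ in which $v_r$ has rank $r$. It is encoded by its \emph{listing}
\[
\emptyset=A_1,\ A_2,\ \dots,\ A_N=[n],
\]
where $A_1,\dots,A_r$ are the losing coalitions of $v_r$. The chain is \emph{self-dual} if it contains the dual of each of its games. Equivalently, $A_{N+1-r}=A_r^c$ for all $r$. We let $M_n$ and $M_n^*$ denote the numbers of maximal chains and of self-dual maximal chains.

\begin{definition}
A \emph{path with $s$ segments} is a continuous map $z:[t_0,t_s]\to\R^{n+1}$ that is affine on each interval of a subdivision $t_0<t_1<\dots<t_s$. It \emph{sweeps} a set of coalitions in the order $B_1,\dots,B_M$ if there are times $t_0\le\tau_1<\dots<\tau_M<t_s$ such that $B_i$ wins at $z(t)$ exactly when $t\le\tau_i$.

A path \emph{traces} the maximal chain with listing $A_1,\dots,A_N$ if it lies in $\C_n$ and sweeps $A_2,\dots,A_{N-1}$ in this order. We let $M_n(s)$ be the number of maximal chains that are traced by some path with $s$ segments.
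\end{definition}

Thus a path traces a chain when it visits exactly the games of that chain, in increasing order. Segments may be constant, so $M_n(s)$ is nondecreasing in $s$. Each swept coalition \emph{turns} on exactly one segment, meaning that it wins at the start of that segment and loses at its end.

When constructing paths we need not normalize the weights. Dividing $(q:\ww)$ by a positive total weight preserves the game and carries segments to segments, up to a change of parameter.

\begin{example}\label{ex:tilt}
Give four players the weights $w_i=i$, and write $31$ for $\{3,1\}$, and so on. Two coalitions are tied at each of the weights $3,4,5,6,7$. Now let $q$ run from $1/2$ to $19/2$, and replace $w_3$ by $3+(q-9/2)/100$. This single segment traces the chain with listing
\[
\emptyset,\,1,\,2,\,3,\,21,\,31,\,4,\,41,\,32,\,42,\,321,\,421,\,43,\,431,\,432,\,4321.
\]
Here $3$ precedes $21$, and their complements $421$ and $43$ appear in the same order. The chain is therefore not self-dual, and no vertical line traces it. \hfill$\Diamond$
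\end{example}

\subsection{Three counting tools}
We use the following known results.

\begin{theorem}[Sauer~\cite{Sau}, applied to halfspaces]\label{thm:sauer}
A set $E$ of $M\ge d$ coalitions has at most $(eM/d)^d$ subsets of the form $\{A\in E\mid f_A(z)<0\}$ with $z\in\R^{n+1}$.
\end{theorem}

\begin{theorem}[Warren~\cite{War}, in the form given in~\cite{GJ}]\label{thm:warren}
A list of $P$ real polynomials of degree at most $D$ in $V\le P$ variables takes at most $(8eDP/V)^V$ sign patterns in $\{-,0,+\}^P$.
\end{theorem}

\begin{theorem}[Zaslavsky~\cite{Zas}; see also~\cite{Zue}]\label{thm:flats}
Let $S$ be a finite set of nonzero vectors in $\R^k$. The arrangement of hyperplanes orthogonal to these vectors has at least as many regions as there are subspaces spanned by subsets of $S$.
\end{theorem}

The last statement holds because Zaslavsky's formula expresses the number of regions as a sum of positive integers, one for each such subspace.

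\section{The number of maximal chains}\label{sec:all}

This section is devoted to our first main result. The weights constructed for its proof will be used again in Section~\ref{sec:paths}.

\begin{theorem}\label{thm:all}
As $n\to\infty$, both $(M_n)^{1/2^n}$ and $(M_n^*)^{1/2^{n-1}}$ lie between $(1/e-o(1))n$ and $(4+o(1))n$. In particular,
\[
\log M_n=2^n(\log n+O(1)),\qquad \log M_n^*=2^{n-1}(\log n+O(1)).
\]
\end{theorem}

\subsection{An upper bound by halving}
Call an ordering of a set $E$ of coalitions \emph{separable} if each of its initial segments has the form $\{A\in E\mid f_A(z)<0\}$ for some $z\in\R^{n+1}$. The listing of a maximal chain is separable.

\begin{proposition}\label{prop:halving}
If $|E|\ge d$ is a power of two, then $E$ has at most $((4+o(1))n)^{|E|}$ separable orderings.
\end{proposition}

\begin{proof}
Let $K$ be the power of two with $d\le K<2d$, and put $\beta=K/d$. Let $T_i$ be the largest number of separable orderings of a set of $2^iK$ coalitions. Clearly $T_0\le K!$. To specify a separable ordering of a larger set, we choose the members of its first half and then order each half. Both halves are ordered separably, so Theorem~\ref{thm:sauer} gives $T_i\le(e2^i\beta)^dT_{i-1}^2$. Hence
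\[
\frac{\log T_i}{2^iK}\le\frac{\log K!}{K}+\sum_{j\ge1}\frac{\log(e2^j\beta)}{2^j\beta}
=\log d+\left(\log\beta-1+\frac{\log(4e\beta)}{\beta}\right)+o(1).
\]
The expression in parentheses has derivative $(\beta-\log(4\beta))/\beta^2$, which is negative on $[1,2]$. It is therefore at most its value at $\beta=1$, namely $\log4$.
\end{proof}

\subsection{Residue classes of the cube}
Coalitions of equal weight can be put in any order by perturbing the weights, provided that their indicator vectors are linearly independent. We therefore look for weights with many independent ties, and we first find them modulo a prime.

Fix $0<\varepsilon<1/8$. In this subsection $k$ is large in terms of $\varepsilon$ alone, and $p>k$ is a prime. For $x\in\{0,1\}^k$, let $\hat x=(1,x)\in\F_p^{k+1}$.

\begin{definition}
An \emph{$\ell$-link} is a sequence $(x_0,\dots,x_\ell)$ of distinct points of $\{0,1\}^k$ such that $\hat x_1,\dots,\hat x_\ell$ are independent over $\F_p$, and $\hat x_0$ is a linear combination of them with all coefficients nonzero. Its \emph{base} is the set $\{x_1,\dots,x_\ell\}$. We write the number of $\ell$-links as $\eta_\ell2^{\ell k}$.
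\end{definition}

The coefficients in a link sum to $1$, so there are no $1$-links. There are no $2$-links either: if $x_0=ax_1+(1-a)x_2$ with $a\ne0,1$, then $x_0$ has an entry outside $\{0,1\}$ wherever $x_1$ and $x_2$ differ. The following count of longer links uses the method of~\cite{Odl}.

\begin{lemma}\label{lem:links}
We have
\[
\sum_{3\le\ell\le(1-\varepsilon)k}\eta_\ell\,\frac{(2k)^\ell}{\ell!}\le k\,(0.8)^k.
\]
\end{lemma}

\begin{proof}
Let $3\le\ell\le k$, let $a_0,\dots,a_\ell\in\F_p$ be nonzero, and let $\xi$ be uniform in $\{0,1\}^{\ell+1}$. Put $\kappa=\lfloor(\ell+1)/2\rfloor$. As in~\cite{Hal}, we apply Fourier inversion and then H\"older's inequality to $2\kappa$ of the factors:
\[
\Pr\Bigl(\sum_i a_i\xi_i=0\Bigr)\le\frac1p\sum_{y=0}^{p-1}\prod_{i=0}^{\ell}\Bigl|\cos\frac{\pi a_iy}{p}\Bigr|
\le\frac1p\sum_{y=0}^{p-1}\cos^{2\kappa}\frac{\pi y}{p}=\binom{2\kappa}{\kappa}4^{-\kappa}.
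\]
The equality uses $\kappa<p$. Denote the last quantity by $\rho_\ell$. Since $\kappa\ge\max\{2,\ell/2\}$, we have $\rho_\ell\le\min\{3/8,\ell^{-1/2}\}$.

Now consider the matrix whose rows are the vectors $\hat x_0,\dots,\hat x_\ell$ of a link. Its column space is a hyperplane $\sum a_i\xi_i=0$ in $\F_p^{\ell+1}$ with every $a_i$ nonzero. This hyperplane is spanned by the all-ones column together with $\ell-1$ of the other $k$ columns. There are at most $\binom{k}{\ell-1}2^{(\ell+1)(\ell-1)}$ choices for the positions and entries of those columns. Each remaining column then has at most $\rho_\ell2^{\ell+1}$ possible values. Thus
\[
\eta_\ell\le\binom{k}{\ell-1}2^{\ell-1}(2\rho_\ell)^{k-\ell+1}.
\]
If $\ell\le k/1000$, the corresponding term of the sum is at most
\[
\left(\frac{2ek}{\ell}\right)^{\ell}\left(\frac{ek}{\ell}\right)^{\ell}2^\ell\left(\frac34\right)^{k-\ell}
\le\left(\frac{7k}{\ell}\right)^{2\ell}\left(\frac34\right)^k
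\le 7000^{k/500}\left(\frac34\right)^k\le(0.8)^k.
\]
If $k/1000<\ell\le(1-\varepsilon)k$, the term is at most $e^{2k}4^k(4000/k)^{\varepsilon k/2}$. This is also at most $(0.8)^k$ for large $k$.
\end{proof}

For $h\in\{0,\dots,p-1\}^k$ and $c\in\F_p$, let
\[
R_c=\{x\in\{0,1\}^k\mid h\cdot x\equiv c \pmod p\},\qquad \mu=2^k/p.
\]
A subset of $R_c$ is \emph{free} if it is linearly independent over $\R$ and its real span contains no other point of $R_c$.

\begin{definition}\label{def:good}
The residue $c$ is \emph{good} if $c\ne0$ and the following conditions hold.
\begin{enumerate}
\item The size of $R_c$ differs from $\mu$ by at most $\mu^{2/3}$.
\item For each $r\le\min\{(1-\varepsilon)k,|R_c|\}$, at most a fraction $k^{-3}$ of the $r$-element subsets of $R_c$ fail to be free.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:residues}
If $\mu\ge k/2$, then there is an $h$ for which at least $(1-2k^{-1/3})p$ residues are good.
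\end{lemma}

\begin{proof}
Choose $h$ and $c$ uniformly and independently. Any $\ell$ points whose vectors $\hat x$ are independent lie together in $R_c$ with probability $p^{-\ell}$. In particular the events $x\in R_c$ are pairwise independent, so $|R_c|$ has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, (1) fails with probability at most $\mu^{-1/3}$.

Let $L_\ell$ count the $\ell$-links contained in $R_c$. A link lies in $R_c$ exactly when its base does, so $L_\ell$ has mean $\eta_\ell\mu^\ell$. By Lemma~\ref{lem:links}, the random variable
\[
Z=\sum_{3\le\ell\le(1-\varepsilon)k}\frac{L_\ell}{\ell!}\left(\frac{2k}{\mu}\right)^\ell
\]
has mean at most $k(0.8)^k$. Therefore, with probability at least
\[
1-p^{-1}-\mu^{-1/3}-k^4(0.8)^k\ge1-2k^{-1/3},
\]
we have $c\ne0$, condition (1), and $Z\le k^{-3}$. We claim that these imply (2). The lemma then follows by averaging over $h$.

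Suppose that $X\subseteq R_c$ is not free. Then $X$, or $X$ with one more point of $R_c$, is linearly dependent over $\R$ and hence over $\F_p$. Taking the inner product of a relation $\sum a_xx=0$ with $h$ gives $c\sum a_x=0$. As $c\ne0$, the same relation holds among the vectors $\hat x$. A minimal relation now gives a link in $R_c$ whose base lies in $X$; if the additional point occurs in the relation, we take it to be $x_0$.

There are at most $L_\ell/\ell!$ bases of $\ell$-links in $R_c$. Since $|R_c|\ge\mu/2$, a random $r$-element subset contains a given one of them with probability at most $(r/|R_c|)^\ell\le(2k/\mu)^\ell$. The fraction in (2) is thus at most $Z$.
\end{proof}

\subsection{Weights with many ties}\label{sec:weights}
We now turn congruences into equalities by adding a few players who absorb multiples of $p$. Let $\nu\in\{0,2\}$, and put
\[
g=\lceil3\log_2n\rceil,\qquad k=n-g-\nu.
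\]
Let $p>k$ be a prime with $\mu=2^k/p\ge k/2$, and take $h$ from Lemma~\ref{lem:residues}. We use three kinds of players:
\begin{itemize}
\item $k$ \emph{main players}, with weights $(2i+5)p+h_i$ for $1\le i\le k$;
\item $g$ \emph{carriers}, with weights $p,2p,4p,\dots,2^{g-1}p$;
\item if $\nu=2$, two \emph{markers}, with weights $3p$ and $5p$.
\end{itemize}
The markers are needed only in Section~\ref{sec:paths}. The $n$ weights are distinct positive integers, and we number the players by increasing weight.

We refer to the set of coalitions of weight $j$ as \emph{level $j$}. It is a \emph{good level} if $pn^2\le j<p2^g$ and the residue of $j$ is good. The \emph{main part} of a coalition is the vector in $\{0,1\}^k$ that records its main players.

\begin{lemma}\label{lem:levels}
There are $(1-O(n^{-1/3}))p2^g$ good levels. Let $j$ be a good level with residue $c$, and let $Q$ be a set of markers. Then taking main parts is a bijection onto $R_c$ from the coalitions of level $j$ whose set of markers is $Q$.
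\end{lemma}

\begin{proof}
Each residue occurs $2^g-n^2\ge(1-1/n)2^g$ times in the range $pn^2\le j<p2^g$, so the count follows from Lemma~\ref{lem:residues}.

The main part of a coalition of level $j$ lies in $R_c$. Conversely, take $x\in R_c$ and a set $Q$ of markers. The main players and markers together weigh at most $(k^2+7k+8)p\le pn^2$. The weight still needed to reach $j$ is therefore $p$ times an integer in $[0,2^g)$, and exactly one set of carriers supplies it.
\end{proof}

\begin{proposition}\label{prop:independent}
Fix $0<\varepsilon<1/8$. For large $n$, there are integer weights $0<w_1<\dots<w_n$ and a set $J$ of levels with the following properties.
\begin{enumerate}
\item Each level in $J$ has between $(1-4\varepsilon)n$ and $(1-\varepsilon)n$ coalitions, and their indicator vectors are linearly independent.
\item The levels in $J$ contain $(1-O(n^{-1/3}))N$ coalitions in total.
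\end{enumerate}
\end{proposition}

\begin{proof}
Take $\nu=0$. By the prime number theorem we can choose $p$ so that $(1-3\varepsilon)k\le\mu\le(1-2\varepsilon)k$. Let $J$ be the set of good levels. For a good residue $c$, we have $(1-4\varepsilon)n\le|R_c|\le(1-\varepsilon)k$. Definition~\ref{def:good}(2), with $r=|R_c|$, then shows that $R_c$ itself is independent. By Lemma~\ref{lem:levels}, this proves (1). Each good level has at least $\mu-\mu^{2/3}$ coalitions, and $p2^g\mu=N$, so (2) follows from the same lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound on $M_n$ is Proposition~\ref{prop:halving}. A self-dual chain is determined by its game of rank $N/2$ and the order of that game's losing coalitions. There are $e^{O(n^2)}$ choices for the game by Theorem~\ref{thm:sauer}, so the proposition also gives the upper bound on $M_n^*$.

For the lower bounds, take $\ww$ and $J$ from Proposition~\ref{prop:independent}, and put $\omega=w_{[n]}$. Assign to every level $j$ a vector $\yy_j\in\R^n$ with distinct subset sums. List the coalitions by level, and within level $j$ by their $\yy_j$-weight. A proper initial segment ending in level $j$ is the losing set for the weights $\ww+\delta\yy_j$ and a suitable quota, when $\delta>0$ is small. These weights are positive and increasing, so we have listed a maximal chain.

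By linear independence, a level $j\in J$ can be given any order by the choice of $\yy_j$. Since $\ell!\ge(\ell/e)^\ell$, we obtain
\[
M_n\ge\left(\frac{(1-4\varepsilon)n}{e}\right)^{(1-O(n^{-1/3}))N}
=\left(\frac{(1-4\varepsilon-o(1))n}{e}\right)^{N}.
\]

Complementation sends level $j$ to level $\omega-j$ and reverses the order given by any weight vector. The chain is therefore self-dual whenever $\yy_j=\yy_{\omega-j}$ for all $j$. The levels of $J$ on one of the two sides of $\omega/2$ contain at least $(1-O(n^{-1/3}))N/2$ coalitions, and we may still order those levels freely. This gives the same bound for $M_n^*$, with exponent $N/2$. As $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{The geometry of piecewise linear paths}\label{sec:paths}

We come now to the second main result.

\begin{theorem}\label{thm:paths}
Let $s\ge1$ be an integer, and put $\sigma=\min\{s,2^n/n\}$. As $n\to\infty$,
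\[
\log M_n(s)=(1+o(1))\,(\sigma+1)\,n\log\frac{4^n}{n\sigma^2},
\]
uniformly in $s$.
\end{theorem}

We write $m=N/s$, which is roughly the number of coalitions per segment. The main case is $m\ge n$. There the logarithm on the right equals $\log(m^2/n)$, which is at least $\log n$.

\subsection{An upper bound for sweeping paths}
The upper bound does not require the path to stay in $\C_n$, and this freedom will be useful in Section~\ref{sec:segments}.

\begin{proposition}\label{prop:upper}
Let $E$ be a set of coalitions, and let $1\le s\le N/n$. Paths in $\R^{n+1}$ with $s$ segments sweep $E$ in at most
\[
(m^2/n)^{(1+o(1))(s+1)n}
\]
different orders, uniformly in $E$ and $s$.
\end{proposition}

\begin{proof}
Put $G=\lceil s/\log n\rceil$ and $b=\lceil s/G\rceil$. After appending constant segments, we divide the path into $G$ consecutive groups of $b$ segments each. If $G=1$, then $G(b+1)=s+1$. Otherwise $G\le2s/\log n$ and $G(b+1)\le s+2G$. In both cases,
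\begin{equation}\label{eq:groups}
G(b+1)\le(1+4/\log n)(s+1),\qquad N/G\le m\log n.
\end{equation}

Consider a group with vertices $z_0,\dots,z_b$ and a set $U\subseteq E$. The \emph{record} of the group on $U$ is the list of signs of
\[
f_A(z_i)\qquad\text{and}\qquad f_A(z_{i-1})f_B(z_i)-f_B(z_{i-1})f_A(z_i),
\]
for all admissible $i$, all $A\in U$, and all pairs $\{A,B\}\subseteq U$, each taken in a fixed order. These are at most $(b+1)|U|^2$ polynomials of degree at most two in $(b+1)d$ variables. We pad the list if necessary and apply Theorem~\ref{thm:warren}. For fixed $U$, the number of records is at most
\[
D(U)=\bigl(16e(1+|U|^2/d)\bigr)^{(b+1)d}.
\]

The record tells us which members of $U$ turn before the group, which turn after it, and which turn on each of its segments. A coalition $A$ that turns between $z_{i-1}$ and $z_i$ does so at the fraction
\[
\frac{f_A(z_{i-1})}{f_A(z_{i-1})-f_A(z_i)}
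\]
of the way along that segment. The quadratic signs compare these fractions. Thus the record also gives the order of the members of $U$ that turn within the group.

Arrange the groups, from left to right, as the nodes of a binary search tree of depth $\lfloor\log_2G\rfloor$, with the root at depth $0$. Each subtree consists of consecutive groups. For a node $\gamma$, let $U_\gamma$ be the set of members of $E$ that turn in the groups of its subtree. At the root this set is $E$. Moreover, $U_\gamma$ and the record of $\gamma$ on $U_\gamma$ determine the corresponding sets for the children of $\gamma$.

We may therefore reveal these records from the root downwards, with at most $D(U_\gamma)$ possibilities at node $\gamma$, and together they determine the order of $E$. The number of outcomes is at most the maximum, over all paths, of $\prod_\gamma D(U_\gamma)$. Indeed, choosing uniformly among the possible records at each step gives every outcome a probability at least the reciprocal of this maximum.

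Let $G_i\le2^i$ be the number of nodes at depth $i$. The sets $U_\gamma$ at any one depth are disjoint. By concavity, and since $\log x\le\sqrt x$,
\begin{align*}
\sum_\gamma\log\Bigl(1+\frac{|U_\gamma|}{\sqrt d}\Bigr)
&\le\sum_iG_i\log\Bigl(1+\frac{N}{G_i\sqrt d}\Bigr)\\
&\le G\log\Bigl(1+\frac{N}{G\sqrt d}\Bigr)+\sum_iG_i\log\frac{G}{G_i}\\
&\le G\log\Bigl(1+\frac{N}{G\sqrt d}\Bigr)+\sum_{1\le 2^i\le G}\sqrt{2^iG}.
\end{align*}
The last sum is less than $4G$. Using $1+x^2\le(1+x)^2$ for $x\ge0$, together with \eqref{eq:groups} and $m\ge n$, we conclude that
\[
\sum_\gamma\log D(U_\gamma)\le(1+4/\log n)(s+1)\,d\,\bigl(\log(m^2/n)+O(\log\log n)\bigr).
\]
Since $\log(m^2/n)\ge\log n$, this proves the proposition.
\end{proof}

\subsection{Bending a vertical line}\label{sec:bending}
For the lower bound, we extend the idea of Example~\ref{ex:tilt}. Let $0<w_1<\dots<w_n$ be integers with sum $\omega$, and fix $s+1$ integers
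\[
0<j_0<j_1<\dots<j_s<\omega.
\]
The points $j_1+\frac12,\dots,j_{s-1}+\frac12$ cut the interval $I=[\frac12,\omega-\frac12]$ into $s$ pieces. Let $\U$ be the space of continuous real functions on $I$ that are affine on each piece.

The first piece has both $j_0$ and $j_1$ in its interior, and for $i\ge2$ the $i$th piece has $j_i$ in its interior. Working from left to right, we see that \emph{there is exactly one function in $\U$ with any prescribed values at $j_0,\dots,j_s$}. This is the source of the factor $s+1$ in the lower bound.

Call $\uu\in\U^n$ \emph{small} if $\|\uu(t)\|_1<1/4$ throughout $I$ and $\|\uu'(t)\|_1<1/2$ on each piece. For small $\uu$ we consider the path
\[
z(t)=(t:\ww+\uu(t)),\qquad t\in I.
\]

\begin{lemma}\label{lem:bend}
Let $\uu$ be small. For each coalition $A\ne\emptyset,[n]$, there is a unique time $\tau_A$ with $f_A(z(\tau_A))=0$, and $|\tau_A-w_A|<1/4$. Some path with $s$ segments traces a maximal chain in whose listing $A$ precedes $B$ whenever $\tau_A<\tau_B$.
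\end{lemma}

\begin{proof}
The function $f_A(z(t))=w_A+u_A(t)-t$ is strictly decreasing, and $|u_A(t)|<1/4$. This proves the first assertion. The weights $\ww+\uu(t)$ are positive and increasing, and their sum exceeds $t$, so the normalized path lies in $\C_n$. If the times $\tau_A$ are distinct, it traces the required chain.

In general, add a constant vector $\mathbf a$ to $\uu$. If $\mathbf a$ is short enough, the result is still small, and all strict inequalities among the times persist. As $\uu$ is affine between consecutive half-integers, each time becomes
\[
\tau_A+\frac{a_A}{1-u_A'(w_A)}.
\]
For distinct coalitions these are distinct affine functions of $\mathbf a$, because they involve different sets of coordinates. A generic choice of $\mathbf a$ therefore removes all ties.
\end{proof}

When $m$ is comparable to $n$, the levels of Proposition~\ref{prop:independent} already give enough chains.

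\begin{proposition}\label{prop:short}
Uniformly for $1\le s\le N/n$, we have
\[
\log M_n(s)\ge(1-o(1))(s+1)n\log n.
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon$, and take $\ww$ and $J$ from Proposition~\ref{prop:independent}. For large $n$ we have $|J|\ge N/n+1$, so we may choose $j_0,\dots,j_s$ in $J$. Prescribe any order on each of these levels. By independence, the order on level $j_i$ is induced by some vector $\yy_i\in\R^n$.

Let $\yy\in\U^n$ satisfy $\yy(j_i)=\yy_i$ for all $i$, and take $\uu=\delta\yy$. For $A$ in level $j_i$, we have $\tau_A=j_i+\delta(\yy_i)_A+O(\delta^2)$ as $\delta\to0^+$. By Lemma~\ref{lem:bend}, all the prescribed orders occur in one chain counted by $M_n(s)$. Hence $M_n(s)\ge(\lceil(1-4\varepsilon)n\rceil!)^{s+1}$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Crossing a level at two speeds}
For longer segments we use larger levels, and we need about $(m^2/n)^n$ orders on each. A vertical crossing cannot always provide them, since it sees only the differences $x-x'$ of indicator vectors, and there are just $3^n$ of these. We use the markers to cross two copies of a residue class at different speeds. This replaces $x-x'$ by $x-\lambda x'$.

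\begin{lemma}\label{lem:regions}
In the setting of Lemma~\ref{lem:residues}, suppose that $\mu\ge8k$ and that $c$ is good. Let $\lambda\in\R$ be transcendental, and put $r=\lfloor(1-\varepsilon)k\rfloor-2$. The hyperplanes orthogonal to the vectors
\[
x-\lambda x',\qquad x,x'\in R_c,
\]
divide $\R^k$ into at least $\frac12\bigl(\mu^2/(16k)\bigr)^r$ regions.
\end{lemma}

\begin{proof}
These vectors are nonzero because $0\notin R_c$. Also $|R_c|\ge\mu/2\ge4r$, so there are at least $(\mu/4)^{2r}$ sequences $(x_1,\dots,x_r,x_1',\dots,x_r')$ of distinct points of $R_c$. Write $X=\{x_1,\dots,x_r\}$ and $X'=\{x_1',\dots,x_r'\}$. Call the sequence \emph{admissible} if $X$, $X'$, and all the sets $X\cup\{x_a',x_b'\}$ with $a\ne b$ are free. By Definition~\ref{def:good}(2), at most a fraction $(2+r^2)k^{-3}\le1/2$ of the sequences are inadmissible.

Fix an admissible sequence, and let $V$ be the span of the vectors $x_i-\lambda x_i'$. We claim that the only pairs $(x,x')\in R_c^2$ with $x-\lambda x'\in V$ are the pairs $(x_i,x_i')$.

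Given such a pair, let $\zeta$ be an indeterminate, and form the matrix with rows
\[
x_1-\zeta x_1',\ \dots,\ x_r-\zeta x_r',\ x-\zeta x'.
\]
Its minors of order $r+1$ are integer polynomials in $\zeta$ that vanish at $\lambda$, so they vanish identically. Their constant terms show that $x$ lies in the span of $X$. Their coefficients of $\zeta^{r+1}$ show that $x'$ lies in the span of $X'$. By freeness, $x=x_a$ and $x'=x_b'$ for some $a$ and $b$.

Subtracting row $a$ from the last row leaves $\zeta(x_a'-x_b')$. Divide that row by $\zeta$, and then set $\zeta=0$. The minors still vanish, so $x_a'-x_b'$ lies in the span of $X$. If $a\ne b$, this contradicts the independence of $X\cup\{x_a',x_b'\}$. The claim follows.

Thus each subspace $V$ comes from at most $r!\le k^r$ admissible sequences. Theorem~\ref{thm:flats} completes the proof.
\end{proof}

\begin{proposition}\label{prop:long}
Uniformly for $1\le s\le N/(512n)$, we have
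\[
\log M_n(s)\ge(1-o(1))(s+1)n\log(m^2/n).
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon$, and use the weights of Section~\ref{sec:weights} with $\nu=2$. For the prime, put $P=\max\{n,\lceil4s/2^g\rceil\}$ and choose $P<p\le2P$. Then either $p\le2n$ or $p\le16s/2^g$. Since $2^k=N/2^{g+2}$ and $2^g<2n^3$, we obtain
\[
\mu\ge\min\left\{\frac{N}{16n^4},\ \frac{m}{64}\right\}\ge8n
\]
for large $n$. As $n\le m\le N$, it follows that
\begin{equation}\label{eq:mu}
\log\frac{\mu^2}{16k}\ge(1-o(1))\log\frac{m^2}{n}.
\end{equation}
By Lemma~\ref{lem:levels}, there are at least $p2^g/2\ge2s\ge s+1$ good levels. Choose good levels $j_0<\dots<j_s$, with residues $c_0,\dots,c_s$, and form the space $\U$ of Section~\ref{sec:bending}.

We first move the weights of the markers. Let $\varphi\in\U$ equal $1$ at $j_0$ and $0$ at $j_1,\dots,j_s$. Its slope on every piece is a nonzero rational number. This is clear on the first piece. If it holds on the $i$th piece with $i<s$, then $\varphi(j_i+\frac12)$ is a nonzero rational while $\varphi(j_{i+1})=0$, so it holds on the next piece. Let $\psi(t)=t-j_0$. Denote the two markers by $\alpha$ and $\alpha'$, with coordinate vectors $\mathbf e_\alpha$ and $\mathbf e_{\alpha'}$. Fix a transcendental $\theta>0$ for which
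\[
\uu_0=\theta\,(\varphi\,\mathbf e_\alpha+\psi\,\mathbf e_{\alpha'})
\]
is small. The numbers
\[
\lambda_0=\frac1{1-\theta},\qquad \lambda_i=\frac1{1-\theta\varphi'(j_i)}\quad(1\le i\le s)
\]
are then all transcendental.

Next we move the weights of the main players. For each $i$, choose any region of the arrangement that Lemma~\ref{lem:regions} associates to $c_i$ and $\lambda_i$, and choose a point $\yy_i$ in it. Let $\yy\in\U^k$ satisfy $\yy(j_i)=\yy_i$ for all $i$. We regard $\yy$ as a change in the weights of the main players and take $\uu=\uu_0+\delta\yy$. This is small when $\delta>0$ is close to zero.

Fix $i$. For each $x\in R_{c_i}$, Lemma~\ref{lem:levels} supplies two coalitions $A_x$ and $B_x$ of level $j_i$ with main part $x$. Here $A_x$ has no marker, while $B_x$ has only the marker $\alpha'$ if $i=0$, and only the marker $\alpha$ if $i\ge1$. For $|t-j_i|\le1/2$,
\begin{align*}
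f_{A_x}(z(t))&=(j_i-t)+\delta\,\yy(t)\cdot x,\\
f_{B_x}(z(t))&=(j_i-t)/\lambda_i+\delta\,\yy(t)\cdot x.
\end{align*}
Consequently, as $\delta\to0^+$ with everything else fixed,
\[
\tau_{A_x}-\tau_{B_{x'}}=\delta\,\yy_i\cdot(x-\lambda_ix')+O(\delta^2).
\]

None of the coefficients of $\delta$ is zero. For small enough $\delta$, Lemma~\ref{lem:bend} therefore gives a chain counted by $M_n(s)$ from whose listing we can read off the signs of all these coefficients. These signs identify the $s+1$ chosen regions, so different choices give different chains. By Lemma~\ref{lem:regions},
\[
M_n(s)\ge\left(\tfrac12\bigl(\mu^2/(16k)\bigr)^r\right)^{s+1},\qquad r=(1-\varepsilon-o(1))n.
\]
The proposition follows from \eqref{eq:mu}, since $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Suppose first that $s\le N/n$. The upper bound is Proposition~\ref{prop:upper}. If $m\ge512n$, the lower bound is Proposition~\ref{prop:long}. If $n\le m<512n$, then $\log(m^2/n)=\log n+O(1)$, and the lower bound is Proposition~\ref{prop:short}.

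If $s>N/n$, then $M_n(\lfloor N/n\rfloor)\le M_n(s)\le M_n$. By the first case and Theorem~\ref{thm:all}, both outer terms have logarithm $(1+o(1))N\log n$. This agrees with the stated formula at $\sigma=N/n$.
\end{proof}

\subsection{How many segments a chain needs}\label{sec:segments}
For a maximal chain $\Gamma$, let $s(\Gamma)$ be the least number of segments in a path that traces it. The existence of such a path was shown in~\cite{MP}. Our two theorems make that statement quantitative.

\begin{corollary}\label{cor:segments}
\leavevmode
\begin{enumerate}
\item Fix $0<\varepsilon<1$. The proportion of maximal chains with $s(\Gamma)\le(1-\varepsilon)2^n/n$ is $n^{-(\varepsilon+o(1))2^n}$. Among self-dual maximal chains, the proportion is at most $n^{-(\varepsilon+o(1))2^{n-1}}$.
\item The largest value of $s(\Gamma)$ over the maximal chains of $\w_n$ is $\Theta(2^n)$.
\end{enumerate}
\end{corollary}

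\begin{proof}
Let $s=\lfloor(1-\varepsilon)N/n\rfloor$. Theorem~\ref{thm:paths} gives $\log M_n(s)=(1-\varepsilon+o(1))N\log n$, and comparison with Theorem~\ref{thm:all} proves the first assertion of (1).

Suppose that a path with $s$ segments traces a self-dual chain. Cut the path at a point that realizes the game of rank $N/2$. One of the two parts has at most $\lceil s/2\rceil$ segments. The chain is determined by the middle game, the choice of this part, and the order in which it sweeps its coalitions. By Theorem~\ref{thm:sauer} and Proposition~\ref{prop:upper}, there are at most $e^{O(n^2)}n^{(1-\varepsilon+o(1))N/2}$ possibilities. Dividing by $M_n^*$ completes the proof of (1).

For the upper bound in (2), choose a point of $\C_n$ realizing each game of the chain, and join consecutive points. Exactly one coalition changes its status on each segment, so $s(\Gamma)\le N-2$ for $n\ge2$.

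For the lower bound, Theorem~\ref{thm:all} and Proposition~\ref{prop:upper} allow us to fix an $n_0$ and a maximal chain of $\w_{n_0}$ whose listing is not swept by any single segment in $\R^{n_0+1}$. For $n>n_0$, divide the coalitions $A\subseteq[n]$ into blocks according to $T=A\setminus[n_0]$. Give player $n_0+i$ the weight $2^i$, and order the blocks by $w_T$. Within each block, order the coalitions by the position of $A\cap[n_0]$ in the fixed listing.

This lists a maximal chain of $\w_n$. Indeed, the numbers $w_T$ are distinct even integers. A cut inside block $T$ corresponds to a game of the fixed chain, realized by some $(q':\ww')\in\C_{n_0}$. We realize the cut by giving the first $n_0$ players the weights $\ww'$ and taking the quota $w_T+q'$. The cut between block $T$ and the next block is realized by any such weights and the quota $w_T+3/2$.

Take a path that traces this chain, and a block $T$ other than the first and last. The coalitions in this block cannot all turn on one segment. If they did, the image of that segment under the linear map $(q:\ww)\mapsto(q-w_T:w_1,\dots,w_{n_0})$ would sweep the fixed listing. The path must therefore pass to a later segment within each of $2^{n-n_0}-2$ blocks, and so it has at least $2^{n-n_0}-1$ segments.
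\end{proof}

\section{Future directions}\label{sec:future}

Theorem~\ref{thm:all} confines $M_n^{1/2^n}/n$ asymptotically to the interval $[1/e,4]$. We do not know whether this ratio converges. Our lower bound keeps the levels fixed and only reorders the coalitions within each level, so one might improve it by letting neighboring levels mix.

For a typical chain, Corollary~\ref{cor:segments} bounds the number of segments only from below. Paths with about $2^n/n$ segments account for the leading term of $\log M_n$, but this does not show that they trace most chains. We expect that this order of magnitude is nevertheless correct.

\begin{conjecture}
There is a constant $C$ such that the proportion of maximal chains $\Gamma$ in $\w_n$ with $s(\Gamma)\le C2^n/n$ tends to $1$.
\end{conjecture}

Finally, one could require that the game change only on vertical segments, so that the weights are revised a limited number of times while the quota rises. Proposition~\ref{prop:long} relies on crossings that are not vertical. It would be interesting to find the analogue of Theorem~\ref{thm:paths} under this restriction.

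\end{document}
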